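# Provable Low Rank Phase Retrieval from Plain Fourier Magnitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low Rank Phase Retrieval (LRPR) asks for an $n\times q$ matrix $X$ of rank $r$, given phaseless measurements of its columns. The existing guarantees use an independent Gaussian measurement matrix for each column. This paper treats the classical measurements instead: the magnitudes of one fixed discrete Fourier transform, with no masks and no reference signal.

We show that, for every $r\ge 2$ and in every spatial dimension, almost every complex rank-$r$ matrix is recovered by a polynomial-time linear-algebraic algorithm, provided $q\ge r^2$ and $n\ge\binom{r+1}{2}^2$. An oversampling ratio of $1+1/(r-1)$ per axis suffices, and an excess of order $1/r$ is necessary. The result therefore covers regimes in which a single column is not determined by its own measurements. After a small random perturbation of an arbitrary column space, noise is amplified only polynomially. In fixed dimension, only $O((n+q)r^2)$ of the magnitudes need to be recorded. For Gaussian factors $O((n+q)r+r^6)$ suffice, which is order-optimal once $n+q\ge r^5$. The main technical result is a polynomial smoothed bound on the conditioning of the generalized Sylvester matrix, at the smallest size for which it can be surjective.

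## I. Introduction

Classical phase retrieval (PR) asks for a signal given the magnitudes of its Fourier transform [5]. In one dimension a generic signal shares these with exponentially many others [6]. In higher dimensions the solution is generically unique when the transform is sampled finely enough [7], but a complex image with $n$ pixels needs at least about $2n$ samples [8]. Most algorithmic theory therefore changes the experiment, by using Gaussian design vectors or random masks [9], [10].

LRPR [4] recovers a sequence of signals jointly, assuming that they span a low-dimensional space. Nayer, Narayanamurthy and Vaswani [1] gave its first provable solution, with order $nr^4\log(1/\epsilon)$ samples for accuracy $\epsilon$. This was later improved to $nr^2(r+\log(1/\epsilon))$ [2], [3]. These works are motivated by dynamic diffraction imaging, and the video experiments of [1] use masked Fourier measurements. The theorems, however, need a fresh Gaussian matrix for every signal, and they stay well above the $(n+q)r$ degrees of freedom.

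We show that low rank can replace the randomness of the measurements. The frames of a low-rank sequence are superpositions of $r$ unknown modes with unknown weights, so their diffraction patterns are interference patterns of these modes. Both the weights and the modes can be computed from the patterns.

### A. Problem Setting and Notation

A *frame* is a complex array on the box $\mathcal D=\prod_{a=1}^d\{0,\dots,L_a-1\}$, where $L_a\ge2$. It has $n=\prod_aL_a$ pixels. The detector grid is $\mathcal G=\prod_a\mathbb Z_{N_a}$, where $N_a\ge L_a$. It has $m=\prod_aN_a$ frequencies. The zero-padded Fourier transform is

$$(Fx)_\omega=m^{-1/2}\sum_{t\in\mathcal D}x_t\prod_a e^{-2\pi \mathrm i\,\omega_at_a/N_a},\qquad F^HF=I .$$

The $q$ frames are the columns of $X=UB$, where $U\in\mathbb C^{n\times r}$ and $B=[b_1,\dots,b_q]\in\mathbb C^{r\times q}$ are both unknown. For $P\in\mathbb C^{n\times r}$, let $(FP)_\omega\in\mathbb C^r$ be the transpose of row $\omega$ of $FP$. Put $v_\omega=(FU)_\omega$. The intensities are

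$$Y_{\omega k}=|(FX)_{\omega k}|^2=|v_\omega^\top b_k|^2 . \tag{1}$$

We observe a real matrix $\tilde Y$ with $\|\tilde Y-Y\|_F\le\eta$. The error may be adversarial.

*Trivial ambiguities.* The twin of a frame is $x^\sharp_t=\overline{x_{(L_1-1-t_1,\dots,L_d-1-t_d)}}$, and $X^\sharp$ is formed column by column. The data do not change if $X$ is replaced by $X^\sharp$, or if a frame is multiplied by a phase. We therefore use

$$\operatorname{mat-dist}(\hat X,X)=\min_{X'\in\{X,X^\sharp\}}\ \min_{D\text{ diagonal unitary}}\|\hat X-X'D\|_F .$$

*Diversity of $B$.* Define $\mathcal B:\mathbb C^{r\times r}\to\mathbb C^q$ by $\mathcal B(H)_k=b_k^\top H\bar b_k$. Row $\omega$ of $Y$ is then $y_\omega=\mathcal B(v_\omega v_\omega^H)$. We call $B$ *$\beta$-diverse*, for $\beta>0$, if

$$\|B\|_F\le1,\qquad \min_k\|b_k\|\ge\beta,\qquad \|\mathcal B(H)\|\ge\beta\|H\|_F\ \text{ for all }H .$$

Up to scaling, this says that no frame is zero and that the matrices $b_kb_k^H$ span $\mathbb C^{r\times r}$. When $q\ge r^2$, almost every $B$ has this property.

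*Smoothed model for $U$.* Some subspaces cannot be identified (Proposition 2.3). As in smoothed analysis [11], we take

$$U=U_0+\sigma G,\qquad \|U_0\|_F\le1,\quad 0<\sigma\le1 . \tag{2}$$

Here $U_0$ is arbitrary. The matrix $G$ has independent standard complex Gaussian entries in the rows indexed by a set $S\subseteq\mathcal D$, and zeros elsewhere. We assume that $S$ meets every slice $\{t\in\mathcal D:t_a=j\}$. For example, $S$ can be all of $\mathcal D$, or any connected object support with bounding box $\mathcal D$.

*Notation.* Throughout, $R=\binom{r+1}{2}^2$. The letters $c,C$ denote absolute constants, independent of $r$ and $d$. All complex Gaussians are circular. We identify $x\otimes w$ with the matrix $xw^\top$. We write $\operatorname{null}_j(A_1;A_2)$ for the span of the $j$ lowest right singular vectors of $A_1$ stacked on $A_2$.

### B. Contributions and their Significance and Novelty

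Theorem 2.1 gives stable polynomial-time recovery from (1) whenever

$$r\ge2,\qquad |S|\ge R,\qquad N_a\ \ge\ L_a+\frac{L_a-1}{r-1}\quad(a=1,\dots,d). \tag{3}$$

Theorem 2.2 gives the same conclusion from a small set of intensities fixed in advance. Proposition 2.3 gives the corresponding lower bounds. Section IV treats real-valued sequences and single low-rank images.

**Table I.** Total sample sizes for $q\le n$ and fixed $d$, without constants.

| Result | Measurements | Signals | Samples |
|---|---|---|---|
| [1] | independent Gaussian | right incoherent, well conditioned | $nr^4\log(1/\epsilon)$ |
| [2], [3] | independent Gaussian | right incoherent, well conditioned | $nr^2(r+\log(1/\epsilon))$ |
| Theorem 2.2(a) | plain Fourier | generic or smoothed factors | $nr^2$ |
| Theorem 2.2(b), (c) | plain Fourier | Gaussian factors | $nr+r^6$ |

*1) Significance.* To our knowledge this is the first LRPR guarantee for Fourier measurements. It cannot be obtained frame by frame. For $d=1$ a generic frame is ambiguous at every sampling rate. For large boxes, (3) allows $m<2n-1$ when $d=2$ and $r\ge4$, or when $d=3$ and $r\ge5$. A generic frame then has a continuum of solutions. So a sequence that changes over time can be recovered from an experiment that would fail for a static object.

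The rows of Table I concern different models. The results of [1]–[3] hold for each well-conditioned incoherent matrix, do not need $n\ge R$, and use faster algorithms.

*2) Novelty.* The algorithm first computes $B$ from the tangent spaces of a hidden copy of the variety of rank-one matrices. It then computes $U$ from the support constraint. The main difficulty is the stability of the second stage. This stage is governed by a block Toeplitz matrix that can be square under (3), has strongly dependent entries, and has an arbitrary mean. Lemma 3.7 bounds its inverse polynomially, with an exponent that does not depend on $r$.

### C. Motivation

Coherent diffraction imaging records plain far-field intensities, and accurately known random masks are hard to make at short wavelengths. Experimental work already uses redundancy over time, for example a static part of the scene [12] or limited change between frames [13]. Our results show that low rank is one form of redundancy that suffices. They also show that it lowers the number of detector pixels that must be read in each frame.

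### D. Review of Related Work

*1) Vectorial and polarimetric PR.* The closest earlier work is that of Raz, Dudovich and Nadler [14] and of Flamant, Usevich, Clausel and Brie [15]. Their model is (1) with $d=1$, $r=2$, $m\ge2n-1$ and a *known* matrix $B$. They prove uniqueness for coprime modes and give algorithms. The spanning condition on $b_kb_k^H$ appears in [15]. In LRPR, $B$ is unknown.

*2) Blind calibration.* The last step of our algorithm is the cross-relation method of Xu, Liu, Tong and Kailath [16], written in the frequency domain. For $d=1$, the grid size in (3) is the identifiability threshold found by Li, Lee and Bresler [17] for blind calibration with a generic matrix in place of $F$. Generic surjectivity of the Sylvester matrix is also known [18]. For two polynomials, Walk and Hassibi [19] bound its smallest singular value through root separation, with a bound that is exponential in the degree. We know of no earlier polynomial bound in the generality of Lemma 3.7.

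*3) Low-rank matrices from entrywise magnitudes.* The fact that $Y$ has rank at most $r^2$ is standard. Factoring such matrices arises in self-consistent quantum tomography [20]. The worst-case complexity of the real sign-recovery problem is studied in [21]. Recovering a hidden product structure from the quadrics through given points is an idea from computational algebraic geometry [22] and from cryptanalysis [23]. Our first stage is a stable version of that idea.

### E. Organization

Section II gives the algorithm and the guarantees. Section III proves them, using lemmas proved in Appendices A and B. Section IV gives two extensions, and Section V concludes. Appendix C proves the lower bounds.

## II. Fourier Low Rank PR: Algorithm and Guarantee

### A. The algorithm

*1) Main idea.* The tensors $y_\omega\otimes y_\omega$ span an $R$-dimensional space $\mathcal K$. This space contains $w\otimes w$ for every vector of the form $w=\mathcal B(ac^H)$, although only vectors with $a=c$ are measured. The linear condition $x\otimes w+w\otimes x\in\mathcal K$ describes the tangent space at $w$ to the set of these vectors.

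Fix two frequencies, labelled $0$ and $1$. The tangent spaces at $y_0$ and $y_1$ meet in the plane spanned by the interference term $w=\mathcal B(v_1v_0^H)$ and its conjugate. The tangent spaces at $y_0$ and $w$ meet in the row space of $B$, up to a scaling of the columns. Once $B$ is known, each $v_\omega$ follows up to a phase. The support constraint then fixes these phases.

*2) Details.*

**Algorithm 1.** The input is $\tilde Y$, with rows $\tilde y_\omega$, the rank $r$, the box $\mathcal D$, and a set $\Omega\subseteq\mathcal G$ with two members labelled $0$ and $1$.

1. Let $\hat Q$ project onto the orthogonal complement of the top $R$ left singular vectors of $[\tilde y_\omega\otimes\tilde y_\omega]_{\omega\in\Omega}$. For $w\in\mathbb C^q$, define $\hat T_wx=\hat Q(x\otimes w+w\otimes x)$.
2. Compute the plane $\operatorname{null}_2(\hat T_{\tilde y_0};\hat T_{\tilde y_1})\subset\mathbb R^q$.
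3. View $\hat\Gamma=-\hat T_{\tilde y_0}\tilde y_1$ as a real symmetric $q\times q$ matrix. Choose $e,f$ in the plane with $[e\ f]^\top\hat\Gamma[e\ f]=I_2$. Put $\hat w=e+\mathrm if$.
4. Take an orthonormal basis of $\operatorname{null}_r(\hat T_{\tilde y_0};\hat T_{\hat w})$ as the rows of a matrix, and divide column $k$ by $\tilde Y_{0k}^{1/2}$. Call the result $\hat B$.
5. For each $\omega$, let $\hat H_\omega$ minimize $\sum_k|\hat b_k^\top H\bar{\hat b}_k-\tilde Y_{\omega k}|^2$ over Hermitian $H$.
6. Let $\hat U$ be the lowest right singular vector of the map
$$P\in\mathbb C^{n\times r}\ \longmapsto\ \Big(\big((\operatorname{tr}\hat H_\omega)I-\hat H_\omega\big)(FP)_\omega\Big)_{\omega\in\mathcal G},$$
scaled so that $\|\hat U\|_F^2=\sum_\omega\operatorname{tr}\hat H_\omega$. Output $\hat X=\hat U\hat B$.

By default $\Omega=\mathcal G$, and the labelled frequencies are $(0,\dots,0)$ and $(1,0,\dots,0)$. The cost is dominated by four singular value decompositions and $m$ least squares problems, all of dimension at most $2q^2+mr$. The algorithm needs no initial guess and does not use $S$, $\sigma$ or $\beta$.

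### B. Guarantee

**Theorem 2.1.** *Assume (3). Fix a $\beta$-diverse $B$, and let $U$ follow (2). Let $0<\delta<1$ and $K=mq/(\sigma\beta\delta)$. With probability at least $1-\delta$, the following holds for every $\eta\le K^{-C}$ and every $\tilde Y$ with $\|\tilde Y-Y\|_F\le\eta$: Algorithm 1 returns $\hat X$ with*

$$\operatorname{mat-dist}(\hat X,X)\le K^C\eta .$$

*In particular, noise-free recovery is exact with probability one.*

Taking $U_0=0$ and $S=\mathcal D$ gives exact recovery for Lebesgue almost every $U$. Condition (3) involves neither the condition number nor the incoherence of $X$. A small deviation from rank $r$ can be counted as part of $\eta$.

### C. Recovery from few intensities

Call $\Omega\subseteq\mathcal G$ an *anchor set* if $|\Omega|=R$ and the submatrix $F_{\Omega,S}$ has $R$-th singular value at least $1/(2m)$. Such a set exists and can be computed in polynomial time (Lemma 3.5).

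Fix an anchor set $\Omega$ and a subset $\Omega_0\subseteq\Omega$ of size $h$. For each $\omega\notin\Omega$, fix any set $I_\omega$ of $g$ frames, and let $\nu$ be the number of distinct sets $I_\omega$. Record only

- the frequencies in $\Omega$, in the first $r^2$ frames;
- the frequencies in $\Omega_0$, in every frame;
- each frequency $\omega\notin\Omega$, in the frames $I_\omega$.

This is at most $r^2R+hq+g(m-R)$ intensities.

**Theorem 2.2.** *Assume (3), with $S=\mathcal D$ and $q\ge r^2$. Let $U$ follow (2). Let $B=B_0+\sigma G'$, where $\|B_0\|_F\le1$ and $G'$ is an independent standard complex Gaussian matrix. Let $0<\delta<1$ and $K=mq/(\sigma\delta)$. Choose $g$ and $h$ as follows.*

*(a) In general, take $g=h=r^2$. At most $r^2(m+q)$ intensities are recorded.*

*(b) If $B_0=0$, one may instead take $g=\min\{r^2,\lceil C(r+\log(\nu/\delta))\rceil\}$.*

*(c) If $U_0=0$, $N_a=2L_a$ for all $a$, and the anchors have even coordinates, one may instead take $h=\min\{r^2,\lceil C(r+\log(1/\delta))\rceil\}$.*

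*Then there is an algorithm with the following property, with probability at least $1-\delta$. For every error of norm $\eta\le K^{-C}$ on the recorded intensities and every $\epsilon>0$, it returns $\hat X$ with $\operatorname{mat-dist}(\hat X,X)\le K^C\eta+\epsilon$. Its running time is polynomial in $m$, $q$ and $\log(K/\epsilon)$.*

Using (b) and (c) together, with $\nu=1$, $\delta=0.01$ and fixed $d$, gives $O((n+q)r+r^6)$ samples. The samples can also be spread evenly over the frames, by using disjoint groups of frames as the sets $I_\omega$. Every frame after the first $r^2$ then needs only $O((1+n/q)(r+\log q))$ intensities.

### D. Lower bounds

Say that $X$ is *determined* if every matrix of rank at most $r$ with the same recorded intensities is at mat-dist zero from $X$.

**Proposition 2.3.** *(i) Let $d=1$ and $n\ge3$. Almost no rank-one matrix is determined, for any $m$ and $q$. For each $2\le r\le n-2$, some rank-$r$ matrices are not determined, whichever full-rank $B$ is fixed.*

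*(ii) Suppose $m-n<(n-1)/(2r-1)$. Then for every diverse $B$ and almost every $U$, the matrix $UB$ is not determined.*

*(iii) A fixed set of fewer than $2r(n+q-r)-q$ intensities determines almost no rank-$r$ matrix.*

For $d=1$, the excess $m-n$ must therefore be at least $(n-1)/(2r-1)$, while $(n-1)/(r-1)$ is enough. For fixed $d$ and large boxes, the smallest possible value of $m/n-1$ is of order $1/r$.

## III. Proof of Theorems 2.1 and 2.2

Each proof has a size parameter that is at least $2$, called $\Lambda$, $K$ or $J$. We write $f\lesssim g$ if $f/g$ is at most an absolute power of that parameter. We write $A\approx A'$ if $\|A-A'\|\lesssim\eta$. A bound of this kind holds *whp* if, by enlarging its exponent, its failure probability can be made smaller than any prescribed negative power of the parameter. Polynomially many such bounds then hold together with probability at least $1-\delta$. The standard Facts 1–5 used below are listed in Appendix A.

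### A. Overall claims and proof of Theorem 2.1

Call $(U,B)$ *$\Lambda$-regular* if $B$ is $\beta$-diverse, $\max\{m,q,1/\beta,\|U\|_F\}\le\Lambda$, and the following hold.

- **(R1)** The matrix $[v_\omega v_\omega^H\otimes v_\omega v_\omega^H]_{\omega\in\Omega}$ has $R$-th singular value at least $1/\Lambda$.
- **(R2)** The numbers $\sigma_2([v_0\ v_1])$, $\min_k|v_0^\top b_k|$ and $\min_\omega\|v_\omega\|$ are at least $1/\Lambda$.
- **(R3)** Every $P\in\mathbb C^{n\times r}$ satisfies $\operatorname{dist}(P,\mathbb CU)\le\Lambda\max_\omega\operatorname{dist}((FP)_\omega,\mathbb Cv_\omega)$.

The twin pair $(U^\sharp,\bar B)$ has product $X^\sharp$. Its vectors $v_\omega$ are unimodular multiples of $\bar v_\omega$. So it gives the same $Y$ and is also $\Lambda$-regular.

The first two claims are deterministic. They assume that $(U,B)$ is $\Lambda$-regular and that $\eta\le\Lambda^{-C}$.

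**Claim 3.1 (Recovery of $B$).** *After possibly passing to the twin pair, there are a diagonal unitary $D$ and a matrix $M$ with $\|M\|,\|M^{-1}\|\lesssim1$ such that Steps 1–5 give*

$$\hat B\approx MBD,\qquad \hat H_\omega\approx v'_\omega v_\omega'^H,\quad\text{where }v'_\omega=M^{-\top}v_\omega .$$

**Claim 3.2 (Recovery of $U$).** *If $\|M\|,\|M^{-1}\|\lesssim1$ and $\hat H_\omega\approx v'_\omega v_\omega'^H$ for all $\omega\in\mathcal G$, then Step 6 gives $\hat U\approx e^{\mathrm i\theta}UM^{-1}$ for some real $\theta$.*

**Claim 3.3 (Regularity).** *Under the assumptions of Theorem 2.1, $(U,B)$ is $K^C$-regular with probability at least $1-\delta$. This holds for the default $\Omega$, and for an anchor set with any two members labelled.*

*Proof of Theorem 2.1.* Apply Claims 3.1 and 3.2 with the value $\Lambda=K^C$ from Claim 3.3. They give $\hat U\hat B\approx e^{\mathrm i\theta}UBD$, for the original pair or for its twin. ∎

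### B. Proof of Claims 3.1 and 3.2

Let $\mathcal K_0$ be the space of tensors $(Z_{ijkl})\in\mathbb C^{r\times r}\otimes\mathbb C^{r\times r}$ that are symmetric under $i\leftrightarrow k$ and under $j\leftrightarrow l$. It has dimension $R$ and contains every $ac^H\otimes ac^H$. Put $\mathcal K=(\mathcal B\otimes\mathcal B)\mathcal K_0$. Let $Q$ project onto $\mathcal K^\perp$, and let $T_wx=Q(x\otimes w+w\otimes x)$. Write $\Pi_a$ for the projector onto $a^\perp$.

**Lemma 3.4 (Tangent spaces).** *Let $w=\mathcal B(ac^H)$ with $a,c\ne0$. Write $x=\mathcal B(\Xi)+x_\perp$, with $x_\perp$ orthogonal to the range of $\mathcal B$. Then*

$$\|T_wx\|\ \ge\ \beta^2\|a\|\|c\|\,\max\{\|x_\perp\|,\ \|\Pi_a\Xi\Pi_c\|_F\},$$

*and $T_wx=0$ if the maximum is zero.*

*Proof of Claim 3.1.* **Step 1.** By (R1), the real matrix $[y_\omega\otimes y_\omega]_{\omega\in\Omega}$ has column space $\mathcal K$ and $R$-th singular value at least $\beta^2/\Lambda$. So $Q$ is real, and Fact 3 gives $\hat Q\approx Q$.

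**The two kernels.** Put $f_0=v_0$ and $f_1=v_1$. Complete them to a basis $f_0,\dots,f_{r-1}$ with orthonormal vectors orthogonal to both. By (R2), the dual basis $(f^i)$ has norms at most $\Lambda$. Expand $\Xi=\sum\xi_{ij}f_if_j^H$, so that $\xi_{ij}=(f^i)^H\Xi f^j$.

If $i\ne i'$ and $j\ne j'$, then $f^i\perp f_{i'}$ and $f^j\perp f_{j'}$. Lemma 3.4 then gives

$$\|x_\perp\|+|\xi_{ij}|\lesssim\|T_{\mathcal B(f_{i'}f_{j'}^H)}\,x\| .$$

Conversely, the right side is zero if $x_\perp$ and all such $\xi_{ij}$ are zero.

Put $w=\mathcal B(v_1v_0^H)$, so that $\bar w=\mathcal B(v_0v_1^H)$. The choices $(i',j')=(0,0),(1,1)$ leave only $\xi_{10}$ and $\xi_{01}$ free. The choices $(0,0),(1,0)$ leave only the $\xi_{i0}$ free. Hence

$$\ker(T_{y_0};T_{y_1})=\operatorname{span}(w,\bar w),\qquad \ker(T_{y_0};T_w)=\{\mathcal B(av_0^H):a\in\mathbb C^r\}, \tag{4}$$

and both stacked maps have smallest nonzero singular value $\gtrsim1$.

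**Steps 2 and 3.** By (4) and Fact 3, the computed plane is $\approx\{\lambda w+\bar\lambda\bar w:\lambda\in\mathbb C\}$. For real $s,t$, the vector

$$z=\mathcal B\big((v_0+sv_1)(v_0+tv_1)^H\big)=y_0+sw+t\bar w+st\,y_1$$

satisfies $z\otimes z\in\mathcal K$. The coefficient of $st$ gives

$$Q(w\otimes\bar w+\bar w\otimes w)=-T_{y_0}y_1=:\Gamma .$$

Lemma 3.4 and (R2) give $1\lesssim\|\Gamma\|_F\lesssim1$. Since $w\otimes w$ and $\bar w\otimes\bar w$ lie in $\mathcal K$, the vector $x=\lambda w+\bar\lambda\bar w$ satisfies

$$x^\top\Gamma x=\langle\Gamma,Q(x\otimes x)\rangle=|\lambda|^2\|\Gamma\|_F^2\gtrsim\|x\|^2 .$$

So a $\Gamma$-orthonormal basis $(e,f)$ of the exact plane corresponds to a pair $(\lambda,\pm\mathrm i\lambda)$ with $|\lambda|=1/\|\Gamma\|_F$. For such a basis, $e+\mathrm if$ equals $2\lambda w$ or $2\bar\lambda\bar w$.

Since $\hat\Gamma\approx\Gamma$, the computed form is also $\gtrsim\|x\|^2$ on the computed plane. Thus the computed $e,f$ exist and have norm $\lesssim1$. Their projections onto the exact plane have $\Gamma$-Gram matrix $\approx I_2$. Multiplying by the inverse square root of this matrix gives an exact $\Gamma$-orthonormal basis that is $\approx(e,f)$. Hence $\hat w\approx2\lambda w$ or $\hat w\approx2\bar\lambda\bar w$. Passing to the twin pair conjugates $w$ up to a phase, so we may assume the first case.

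**Step 4.** The second kernel in (4) is the row space of $B\operatorname{diag}(\overline{v_0^\top b_k})$. We have $\sigma_r(B)\ge\sqrt\beta$, because

$$\beta\|a\|^2\le\|\mathcal B(aa^H)\|\le\|B^\top a\|^2 .$$

With (R2), it follows that every orthonormal basis of this kernel has the form $MB\operatorname{diag}(\overline{v_0^\top b_k})$ with $\|M\|,\|M^{-1}\|\lesssim1$. By Fact 3, the computed basis is $\approx$ one of these. Dividing column $k$ by $\tilde Y_{0k}^{1/2}\approx|v_0^\top b_k|$ gives $\hat B\approx MBD$.

**Step 5.** The least squares operator is $\approx(H\mapsto\mathcal B(M^\top H\bar M))$. The latter has smallest singular value $\gtrsim1$ and sends $v'_\omega v_\omega'^H$ to $y_\omega$. So $\hat H_\omega\approx v'_\omega v_\omega'^H$. ∎

*Proof of Claim 3.2.* Put $U'=UM^{-1}$, so that $(FU')_\omega=v'_\omega$. With exact inputs, block $\omega$ of the map in Step 6 has norm $\|v'_\omega\|^2\operatorname{dist}((FP)_\omega,\mathbb Cv'_\omega)$. Apply (R2), and apply (R3) to $PM$. They show that the exact map has kernel $\mathbb CU'$ and smallest nonzero singular value $\gtrsim1$. Also $\sum_\omega\|v'_\omega\|^2=\|U'\|_F^2\gtrsim1$. Fact 3 finishes the proof. ∎

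### C. Proof of Claim 3.3

**Lemma 3.5.** *If $|S|\ge R$, an anchor set exists and can be computed from $S$ in polynomial time.*

**Lemma 3.6.** *Let $j\in\{1,2\}$, $r\ge2$ and $0<\tau\le1$. For $i\le\binom{r+j-1}{j}^2$, let $z_i=z_i'+\tau g_i\in\mathbb C^r$, where the $g_i$ are independent standard complex Gaussians, independent of $(z_i')$. With probability at least $1-\delta$, the matrix with vectorized columns $z_i^{\otimes j}(z_i^{\otimes j})^H$ has smallest singular value at least $(\tau\delta/r)^C$.*

The next lemma is the main technical result. The norm of a polynomial means the Euclidean norm of its coefficients.

**Lemma 3.7 (Smoothed Sylvester matrix).** *Let $r\ge2$, $\ell\ge1$ and $s\ge\ell/(r-1)$ be integers. Let $u$ be a $\mathbb C^r$-valued polynomial of degree at most $\ell$. Suppose its $r(\ell+1)$ scalar coefficients are independent complex Gaussians, with means of modulus at most $1$ and standard deviations in $[\tau,1]$. Then, with probability at least $1-\delta$, for every $0\le j<\ell+s$ there is a $\mathbb C^r$-valued polynomial $c$ with*

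$$\deg c<s,\qquad c(z)^\top u(z)=z^j,\qquad \|c\|\le\big(r\ell/(\tau\delta)\big)^C .$$

The condition on $s$ is sharp, since $c$ has $rs$ coefficients and there are $\ell+s$ monomials.

*Proof of Claim 3.3.* Markov's inequality gives $\|U\|_F\lesssim1$ whp.

**(R1).** On an anchor set, Fact 2 writes the $v_\omega$ as random vectors plus independent standard Gaussians scaled by $\sigma/(2m)$. Lemma 3.6 with $j=2$ gives (R1) for the anchor set. Adding further columns cannot decrease the $R$-th singular value, so (R1) also holds for $\Omega=\mathcal G$.

**(R2).** Each $v_\omega$ has covariance $(\sigma^2|S|/m)I$. So Fact 1 bounds $\|v_\omega\|$ and $|v_0^\top b_k|$ from below.

The two labelled rows of $F$, restricted to $S$, have second singular value $\gtrsim1$. For anchors this holds by definition. For the default choice, $S$ contains a pixel with $t_1=0$ and one with $t_1=1$. These give a $2\times2$ minor of modulus $|1-e^{-2\pi\mathrm i/N_1}|/m\ge4/m^2$. By Facts 2 and 1, each of $v_0,v_1$ is whp at distance $\gtrsim1$ from the span of the other. This gives $\sigma_2([v_0\ v_1])\gtrsim1$.

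**(R3).** Consider a line of $\mathcal G$ parallel to axis $a$. Along it, $v_\omega=u(\zeta)$, where $\zeta=e^{-2\pi\mathrm i\omega_a/N_a}$ and $u$ is a vector polynomial of degree at most $\ell=L_a-1$. Coefficient $j$ of $u$ depends only on the slice $t_a=j$, and this slice meets $S$. So the scalar coefficients are independent Gaussians, with means of modulus at most $1$ and variances in $[\sigma^2/m,1]$.

By (3), Lemma 3.7 applies with $s=N_a-L_a$, for which $\ell+s=N_a-1$. There are at most $dm$ lines, so whp its conclusion holds on all of them.

Now take any $P$, and write $(FP)_\omega=\phi_\omega v_\omega+e_\omega$ with $e_\omega\perp v_\omega$. Let $\varepsilon=\max_\omega\|e_\omega\|$. On a line, $(FP)_\omega=p(\zeta)$ for a vector polynomial $p$ of degree at most $\ell$.

For $0\le j\le N_a-2$, take $c$ from Lemma 3.7. The polynomial $z\,c(z)^\top p(z)$ contains only the powers $1,\dots,N_a-1$, so it sums to zero over the $N_a$-th roots of unity. Summing along the line therefore gives

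$$\sum_\omega\phi_\omega\,\zeta^{j+1}=-\sum_\omega\zeta\,c(\zeta)^\top e_\omega .$$

Thus every nonconstant Fourier coefficient of $\phi$ on the line is $\lesssim\varepsilon$, and $\phi$ varies by $\lesssim\varepsilon$ along the line. Any two grid points are joined by at most $d$ lines, so $|\phi_\omega-\phi_0|\lesssim\varepsilon$ for all $\omega$. Finally,

$$\|P-\phi_0U\|_F=\|FP-\phi_0FU\|_F\lesssim\varepsilon . \qquad ∎$$

### D. Proof of Theorem 2.2

**Part (a).** Whp, $1\lesssim\|b_k\|\lesssim1$ for all $k$. Apply Lemma 3.6 with $j=1$ to the first $r^2$ vectors $b_k$, to each family $(b_k)_{k\in I_\omega}$, and, through Fact 2, to $(v_\omega)_{\omega\in\Omega_0}$. Whp, the outer products in each of these families have smallest singular value $\gtrsim1$.

In particular, the first $r^2$ columns of $B$, scaled to unit Frobenius norm, are $\beta$-diverse with $\beta\gtrsim1$. Condition on $B$ and apply Claim 3.3. Moving the scale factor to $U$ changes $\Lambda$ only polynomially. The algorithm has four stages.

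1. Run Steps 1–5 on the block $\Omega\times\{1,\dots,r^2\}$. By Claim 3.1, after possibly passing to the twin, $\hat H_\omega\approx v'_\omega v_\omega'^H$ for $\omega\in\Omega$. By Fact 3, the scaled top eigenvector is $\approx v'_\omega$ up to a phase.
2. Put $b'_k=Mb_k$. The recorded values $Y_{\omega k}=v_\omega'^\top(b'_kb_k'^H)\bar v'_\omega$, for $\omega\in\Omega_0$, form a linear system for $b'_kb_k'^H$ with smallest singular value $\gtrsim1$. The unknown phases of the $v'_\omega$ do not affect it. Least squares followed by a top eigenvector gives $\hat b_k\approx e^{\mathrm i\theta_k}b'_k$ for every $k$.
3. In the same way, the frames in $I_\omega$ give $\hat H_\omega\approx v'_\omega v_\omega'^H$ for each $\omega\notin\Omega$.
4. Run Step 6. Claim 3.2 gives $\operatorname{mat-dist}(\hat U\hat B,X)\lesssim\eta$.

**Parts (b) and (c).** In (b), the $b_k$ are independent isotropic Gaussians. In (c), the rows of $F$ at even frequencies are orthogonal and have equal norms, so the same is true of the $v_\omega$ for $\omega\in\Omega_0$.

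Whenever $g<r^2$ or $h<r^2$, replace least squares in stage 3 or stage 2, respectively, by $\ell_1$ fitting over positive semidefinite matrices. Fact 5 holds for all the families used, except with probability $\delta/2$. Its inequality is uniform in $H$ and $x$. So it survives, up to a factor $\lesssim1$, the change of coordinates by $M$ and the unknown phases.

The true solution $xx^H$ has fitting error $\lesssim\eta$. Replacing the estimated design vectors by the exact ones changes the fitting error of any $H$ by $\lesssim\eta\|H\|_F$. So the minimizer $\hat H$ satisfies $\|\hat H-xx^H\|_F\lesssim\eta(1+\|\hat H\|_F)$. For $\eta\le K^{-C}$ this gives $\hat H\approx xx^H$.

These convex programs may be restricted to $\operatorname{tr}H\le K^C$. The ellipsoid method solves them to accuracy $\min(\epsilon,1)K^{-C}$ in the stated time. ∎

## IV. Real Sequences and Single Low-Rank Images

### A. Real-valued sequences

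A real $B$ is never diverse for $r\ge2$, so the real case needs its own argument. Here we prove noise-free recovery only, on the usual doubled grid.

**Theorem 4.1.** *Let $r\ge2$, $N_a\ge2L_a-1$, $n\ge r(r+1)$ and $q\ge\binom{r+3}{4}$. For almost every real pair $(U,B)$, the matrix $UB$ can be computed from $Y$, up to the signs of the frames and one common reflection. The computation uses polynomially many arithmetic operations and square roots.*

*Proof.* For real symmetric $\Xi$, put $\mathcal A(\Xi)=(v_\omega^\top\Xi\bar v_\omega)_\omega$. Since $N_a\ge2L_a-1$, these values determine the trigonometric polynomial $v^\top\Xi\bar v$ at all frequencies.

The unpadded Fourier grid has at least $n/2\ge\binom{r+1}2$ classes $\{\omega,-\omega\}$. By choosing the real matrix $U$, we can prescribe an arbitrary real value of $v$ on each class. So $\mathcal A$ is injective for some real $U$, and hence for almost every one.

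Column $k$ of $Y$ is $y^k=\mathcal A(b_kb_k^\top)$. For generic $B$, the $b_k^{\otimes4}$ span the fully symmetric tensors. So the $y^k\otimes y^k$ span the image $\mathcal K$ of these tensors under $\mathcal A\otimes\mathcal A$. Define $Q$ and $T$ from this $\mathcal K$ as before.

For $b\ne0$, the tensor $\Xi\otimes bb^\top+bb^\top\otimes\Xi$ is fully symmetric exactly when $\Xi=ba^\top+ab^\top$ for some $a$. For one direction, take $b=e_1$ and compare the entries $(i,j,1,1)$ and $(i,1,j,1)$ with $i,j>1$. For the other, differentiate $(b+ta)^{\otimes4}$. As in Lemma 3.4, $\ker T_{y^k}$ lies in the range of $\mathcal A$. Hence, for $k>1$, the kernel of $(T_{y^1};T_{y^k})$ is the line through

$$w_k=\mathcal A(b_1b_k^\top+b_kb_1^\top).$$

The coefficient of $t^2$ in $(b_1+tb_k)^{\otimes4}$ gives $Q(w_k\otimes w_k)=-T_{y^1}y^k\ne0$. This fixes $w_k$ up to sign. Also $w_1=2y^1$. The map $b_k\mapsto w_k$ is linear and injective. Taking coordinates in the span of the $w_k$ therefore gives $MBD$, with $M$ real and invertible and $D$ a diagonal sign matrix.

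Write $H=v'v'^H=A+\mathrm iA'$, where $v'=M^{-\top}v$ and $A,A'$ are real. A linear solve at each frequency gives $A$, and interpolation gives it as a trigonometric polynomial. The real part of $H_{1i}H_{j1}=H_{11}H_{ji}$ reads

$$A'_{1i}A'_{1j}=A_{11}A_{ij}-A_{1i}A_{1j}.$$

Trigonometric polynomials form an integral domain. So one polynomial square root and exact divisions give all the $A'_{1i}$ up to one common sign. Then $H_{ji}=H_{j1}H_{1i}/H_{11}$ gives $H$ or $\bar H$. The latter belongs to the reflected sequence.

Step 6 now succeeds if all $v_\omega\ne0$ and the map $P\mapsto((FP)_\omega\wedge v_\omega)_\omega$ has rank $nr-1$. The minors of this map are holomorphic polynomials in $U$. The proof of (R3), which did not use $|S|\ge R$, shows that some minor of order $nr-1$ is a nonzero polynomial. It is therefore nonzero at almost every real $U$. Choose the global phase so that the output is real. ∎

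### B. A single low-rank image

The paper [1] also asks about a second model, in which one image is itself a low-rank matrix. For Fourier measurements this reduces to the problem solved above.

**Corollary 4.2.** *Let $r\ge2$, $L\ge R$ and $N\ge L+(L-1)/(r-1)$. Let $x=UW^\top\in\mathbb C^{L\times L}$, where $U$ and $W$ are independent and follow (2) with all rows perturbed. Put $K=N/(\sigma\delta)$. There is a fixed set of at most $2r^2N$ entries of the $N\times N$ diffraction pattern of $x$ with the following property, with probability at least $1-\delta$. From these entries, with error $\eta\le K^{-C}$, one can compute $x$ or $x^\sharp$ in polynomial time, up to a global phase and an error $K^C\eta$.*

*Proof.* Let $F$ be the one-dimensional transform. The pattern is (1) with $B=(FW)^\top$. Choose $r^2$ columns of $B$ indexed by anchors. Use them both as the first $r^2$ frames and as every $I_\omega$. Facts 1 and 2 and Lemma 3.6 give the bounds on $B$ that the proof of Theorem 2.2(a) needs. That proof yields $\hat U\approx e^{\mathrm i\theta}UM^{-1}$ and $\hat b_k\approx e^{\mathrm i\theta_k}Mb_k$.

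Now $Mb_k=(FWM^\top)_k$, and $W$ satisfies (R3) whp. By the proof of Claim 3.2, Step 6 applied to the matrices $\hat b_k\hat b_k^H$ gives $\hat W\approx e^{\mathrm i\theta'}WM^\top$. Hence $\hat U\hat W^\top\approx e^{\mathrm i(\theta+\theta')}x$. In the twin case the same computation gives $U^\sharp(W^\sharp)^\top=x^\sharp$. ∎

## V. Conclusions and Future Work

Low rank makes classical Fourier phase retrieval generically unique and solvable in polynomial time, with polynomial noise amplification after a small perturbation. The required oversampling is of optimal order. For Gaussian factors and $n+q\ge r^5$, so is the number of samples.

The results have limits. The exponent $C$ was not optimized and is large, and no experiments were run, so we make no claim about practical noise levels. We do not know whether $O(r)$ frames suffice in polynomial time, or whether $n\ge R$ can be relaxed. A stable version of Theorem 4.1 is also open, as is the factor of about two between (3) and Proposition 2.3(ii) for $d=1$.

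## Appendix A. Proofs of Lemmas 3.4–3.6

### A. Standard facts

**Fact 1.** A complex Gaussian $z$ with any mean and variance $\tau^2$ has density at most $1/(\pi\tau^2)$. So $\Pr(|z|\le t\tau)\le t^2$.

**Fact 2.** A Gaussian vector with covariance $\succeq\tau^2I$ can be written as $z'+\tau g$, with $g$ standard and independent of $z'$.

**Fact 3** (Wedin [27]). Suppose $\sigma_j(A)-\sigma_{j+1}(A)\ge\gamma$ and $\|E\|\le\gamma/4$. Then the projectors onto the top $j$ left, or right, singular vectors of $A$ and of $A+E$ differ by at most $C\|E\|/\gamma$. Also, if two projectors differ by $\varepsilon\le1/2$, each orthonormal basis of one range is within $C\varepsilon$ of an orthonormal basis of the other.

**Fact 4** (Carbery and Wright [28]). A nonzero real polynomial $f$ of degree at most $4$ in independent Gaussians satisfies $\Pr(|f|\le t\|f\|_{L^2})\le Ct^{1/4}$.

**Fact 5** (Candès and Li [26, Theorem 1.3 and Section 2.3]). Let $a_1,\dots,a_g\in\mathbb C^r$ be independent standard Gaussians, with $g\ge Cr$. With probability at least $1-Ce^{-cg}$, all $x\in\mathbb C^r$ and all $H\succeq0$ satisfy

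$$\|H-xx^H\|_F\le \frac Cg\sum_i|a_i^H(H-xx^H)a_i| .$$

### B. Proofs

*Proof of Lemma 3.4.* We have

$$x\otimes w+w\otimes x=(\mathcal B\otimes\mathcal B)Z+x_\perp\otimes w+w\otimes x_\perp,\qquad Z=\Xi\otimes ac^H+ac^H\otimes\Xi .$$

The last two terms are orthogonal to each other and to the range of $\mathcal B\otimes\mathcal B$, which contains $\mathcal K$. Hence

$$\|T_wx\|^2\ge2\|w\|^2\|x_\perp\|^2+\beta^4\operatorname{dist}(Z,\mathcal K_0)^2 .$$

Also $T_wx=0$ if $x_\perp=0$ and $Z\in\mathcal K_0$. Since $\|w\|\ge\beta\|a\|\|c\|$ and $\beta\le1$, it remains to show that $\operatorname{dist}(Z,\mathcal K_0)=\|a\|\|c\|\|\Pi_a\Xi\Pi_c\|_F$.

By scaling and unitary invariance, take $a=c=e_1$. The space $\mathcal K_0$ consists of the tensors that are constant on the orbits of the two index swaps. For $i,j>1$, the orbit of $(i,j,1,1)$ has four elements, on which $Z$ takes the values $\Xi_{ij},0,0,\Xi_{ij}$. This orbit contributes $|\Xi_{ij}|^2$ to the squared distance. On every other orbit $Z$ is constant. ∎

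*Proof of Lemma 3.5.* This is the usual maximal-volume argument. Let $A$ consist of $R$ columns of $F$ indexed by $S$, so that $A^HA=I$. Greedy pivoting selects $R$ rows $\Omega$ with $|\det A_\Omega|\ge m^{-R/2}$. Exchange single rows as long as an exchange doubles $|\det A_\Omega|$. Since $|\det A_\Omega|\le1$, this stops after $O(R\log m)$ exchanges. By Cramer's rule, all entries of $AA_\Omega^{-1}$ then have modulus at most $2$. So $\|A_\Omega^{-1}\|=\|AA_\Omega^{-1}\|\le2m$. ∎

*Proof of Lemma 3.6.* We use the standard leave-one-out argument, as in [25]. The columns are Hermitian operators on the space of symmetric tensors of order $j$. Such operators form a real Euclidean space whose dimension equals the number of columns.

Fix $i$ and condition on everything except $g_i$. Choose a Hermitian $H$ with $\|H\|_F=1$ that is orthogonal to the other columns. Then $f=(z_i^{\otimes j})^HHz_i^{\otimes j}$ is a real polynomial of degree $2j$ in $g_i$. Its top Hermite component has $L^2$ norm $j!\,\tau^{2j}$, so $\|f\|_{L^2}\ge\tau^4$.

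By Fact 4 and a union bound, with probability at least $1-\delta$, every column is at distance at least $\tau^4(\delta/CR)^4$ from the span of the others. The smallest singular value is at least $R^{-1/2}$ times this distance. ∎

## Appendix B. Proof of Lemma 3.7

Notation in this appendix is local, and the size parameter is $J=r\ell/(\tau\delta)$. Put $p=r-1$. Write $u=(u_0,\mathbf u)$, with $u_0$ scalar and $\mathbf u$ taking values in $\mathbb C^p$. It suffices to treat $s=\lceil\ell/p\rceil$, because for larger $s$ we can multiply solutions by powers of $z$.

We will interpolate at the roots of $u_0$. Anti-concentration bounds only *products* of two interpolants (Step 2), which leaves open that one is exponentially large and the other exponentially small. A determinant identity rules this out (Step 3).

**Step 1: the nodes.** Put $e=ps-\ell$, so that $0\le e<p$. Let $h(z)=z^e-\tfrac12$ and $\chi=u_0h$. Let $\alpha_1,\dots,\alpha_\ell$ be the roots of $u_0$, and let $\alpha_{\ell+1},\dots,\alpha_{ps}$ be those of $h$. Put $\rho_i=\max(1,|\alpha_i|)$, and let $\mathcal Z$ be the set of $s$-th roots of unity. We claim that whp, for all $i$ and all $\zeta\in\mathcal Z$,

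$$\|u_0\|\lesssim1,\qquad \rho_i\lesssim1,\qquad |u_0(\zeta)|\gtrsim1,\qquad|\zeta-\alpha_i|\gtrsim1, \tag{5}$$

$$|u_0'(\alpha_i)|\gtrsim\rho_i^{\ell}\ \ (i\le\ell),\qquad |\chi'(\alpha_i)|\gtrsim\rho_i^{ps}\ \ (i\le ps). \tag{6}$$

Markov's inequality bounds $\|u_0\|$. By Fact 1, the leading coefficient of $u_0$ is $\gtrsim1$ in modulus, which bounds the $\rho_i$. Fact 1 also gives $|u_0|\gtrsim1$ on $\mathcal Z$ and at the roots of $h$. Since $|u_0'|\lesssim1$ on the disc of radius $1+1/\ell$, the roots of $u_0$ are at distance $\gtrsim1$ from all these points. If $e\ge1$, the roots of $h$ have modulus $2^{-1/e}\le1-1/(2e)$. This proves (5).

For (6), write $u_0=a+f(z)$ with $f(0)=0$, and condition on $f$. Suppose $u_0$ has a root in the closed unit disc at which $|u_0'|\le t$. Then $-a$ lies in $f(\{|z|\le1,\ |f'(z)|\le t\})$, a set of area at most $\pi t^2$. By Fact 1 this has probability at most $t^2/\tau^2$.

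Apply the same argument to $z^\ell u_0(1/z)$, whose derivative at $1/\alpha_i$ is $-\alpha_i^{2-\ell}u_0'(\alpha_i)$. The two bounds give $|u_0'(\alpha_i)|\gtrsim\rho_i^{\ell-2}\gtrsim\rho_i^\ell$ for all $i\le\ell$.

At a root of $h$ we have $|h'|\ge1/2$, so $|\chi'|=|u_0h'|\gtrsim1$. At a root $\alpha_i$ of $u_0$ we have $\chi'=u_0'h$, and it remains to show $|h(\alpha_i)|\gtrsim\rho_i^e$. This is clear if $e=0$ or $|\alpha_i|\ge1$. Otherwise it follows from

$$\frac1{h(\alpha_i)}=\sum_{j>\ell}\frac1{h'(\alpha_j)(\alpha_i-\alpha_j)} .$$

This proves (6). From now on, condition on a $u_0$ satisfying (5) and (6). In particular, the nodes $\alpha_i$ are distinct.

**Step 2: a product bound.** For $i\le\ell$, put $w_i=\mathbf u(\alpha_i)/u_0'(\alpha_i)\in\mathbb C^p$. For $i>\ell$, let $w_i$ be auxiliary independent standard Gaussians. Lagrange interpolation gives

$$\mathbf u(z)=\lambda\,u_0(z)+\sum_{i\le\ell}w_i\,\frac{u_0(z)}{z-\alpha_i}\qquad\text{for some }\lambda\in\mathbb C^p .$$

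Each coefficient of $u_0/(z-\alpha_i)$ is bounded by the $\ell_1$ norm of the coefficients of $u_0$. To see this, divide from the top if $|\alpha_i|\le1$, and from the bottom otherwise.

So the linear bijection $(\lambda,w_1,\dots,w_\ell)\mapsto\mathbf u$ has norm $\lesssim1$. It follows that $(w_i)_{i\le ps}$ is Gaussian with covariance $\succeq\tau_1^2I$, for some $\tau_1\gtrsim1$. By Fact 2, write $w_i=w_i'+\tau_1g_i$. Whp $\|\mathbf u\|\lesssim1$ and $1\lesssim\|w_i\|\lesssim1$; the lower bound comes from Fact 1 and the upper bound from (6).

Consider the square linear map

$$c\ \mapsto\ \big(w_i^\top c(\alpha_i)\big)_{i\le ps}$$

on $\mathbb C^p$-valued polynomials of degree less than $s$. Its determinant $\Delta$ is linear in each $w_i$. It is not identically zero: if each coordinate vector is used as $w_i$ exactly $s$ times, the map splits into Vandermonde blocks. So almost surely there are unique polynomials $c_j$ of degree less than $s$ with $w_i^\top c_j(\alpha_i)=\mathbb 1\{i=j\}$.

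Fix $i\ne j$ and write $\Delta=w_i^\top Hw_j$, where $H$ depends only on the other vectors. Condition on everything except $g_i$ and $g_j$. Fact 1 gives first $\|Hw_j\|\gtrsim\|H\|$ and then $|\Delta|\gtrsim\|Hw_j\|$, whp. Hence $\|H/\Delta\|\lesssim1$.

Replace $w_i,w_j$ by arbitrary vectors, and write the modified map in the basis $(c_k)$. Its matrix is the identity outside rows $i$ and $j$, so its determinant is a $2\times2$ minor. This gives

$$H/\Delta=c_i(\alpha_i)c_j(\alpha_j)^\top-c_j(\alpha_i)c_i(\alpha_j)^\top .$$

Therefore $c_i(\alpha_i)=Hw_j/\Delta$ and $c_j(\alpha_j)=H^\top w_i/\Delta$, and both have norm $\lesssim1$. Substituting back gives, whp,

$$\|c_j(\alpha_i)\|\,\|c_i(\alpha_j)\|\lesssim1\qquad\text{for all }i\ne j. \tag{7}$$

**Step 3: separating the product.** We use an interpolation basis, a standard object in Padé approximation [24]. Since the map in Step 2 is invertible, there is a $p\times p$ matrix polynomial $A(z)=z^sI+(\text{lower terms})$ with $w_i^\top A(\alpha_i)=0$ for all $i$. Its determinant is monic of degree $ps$ and vanishes at all $ps$ nodes. So $\det A$ is a constant multiple of $\chi$.

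Jacobi's formula gives $\operatorname{tr}\big(A'(\alpha_i)\operatorname{adj}A(\alpha_i)\big)=(\det A)'(\alpha_i)\ne0$. Hence $A(\alpha_i)$ has corank one, and there is a vector $a_i$ with

$$\operatorname{adj}A(\alpha_i)=(\det A)'(\alpha_i)\,a_iw_i^\top,\qquad A(\alpha_i)a_i=0,\qquad w_i^\top A'(\alpha_i)a_i=1 .$$

The polynomial $A(z)a_i/(z-\alpha_i)$ has degree less than $s$ and satisfies the equations that define $c_i$. So it equals $c_i$.

Put $E_i(z)=A(\alpha_i)A(z)^{-1}$. Its poles are simple, and its residue at $\alpha_j$ is

$$A(\alpha_i)a_jw_j^\top=(\alpha_i-\alpha_j)\,c_j(\alpha_i)w_j^\top .$$

At infinity, $E_i=O(|z|^{-s})$ and $c_i=O(|z|^{s-1})$. So the Kronecker product $c_i\otimes E_i$ vanishes there and equals the sum of its principal parts:

$$c_i(z)\otimes E_i(z)=\sum_{j\ne i}\frac{\alpha_i-\alpha_j}{z-\alpha_j}\ c_i(\alpha_j)\otimes c_j(\alpha_i)w_j^\top .$$

By (5) and (7), every $\zeta\in\mathcal Z$ satisfies

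$$\|c_i(\zeta)\|\,\|E_i(\zeta)\|\lesssim1 . \tag{8}$$

On the other hand,

$$\operatorname{adj}E_i(z)=\frac{A(z)}{\det A(z)}\operatorname{adj}A(\alpha_i)=\frac{\chi'(\alpha_i)\,(z-\alpha_i)}{\chi(z)}\ c_i(z)w_i^\top .$$

In operator norm, $\|\operatorname{adj}E\|\le\|E\|^{p-1}$. Since $|\chi(\zeta)|\lesssim1$ and $\|w_i\|\gtrsim1$, the bounds (5) and (6) give

$$\rho_i^{ps}\,\|c_i(\zeta)\|\lesssim\|E_i(\zeta)\|^{p-1}. \tag{9}$$

If $\|E_i(\zeta)\|\ge\rho_i^s$, use (8). Otherwise use (9). In both cases,

$$\|c_i(\zeta)\|\lesssim\rho_i^{-s}. \tag{10}$$

No implied factor has been raised to a power depending on $p$ or $s$. So the exponent hidden in (10) is absolute.

**Step 4: conclusion.** For $0\le j<\ell+s$, put

$$\mathbf c=\sum_{i\le\ell}\frac{\alpha_i^j}{u_0'(\alpha_i)}\,c_i .$$

By (6), the scalar weights are $\lesssim\rho_i^s$. So (10) gives $\|\mathbf c(\zeta)\|\lesssim1$ on $\mathcal Z$.

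By construction, $z^j-\mathbf c^\top\mathbf u$ vanishes at every root of $u_0$. It therefore equals $c_0u_0$ for a polynomial $c_0$ of degree less than $s$. By (5), $|c_0(\zeta)|\lesssim1$ on $\mathcal Z$. The polynomial $c=(c_0,\mathbf c)$ satisfies $c^\top u=z^j$, and Parseval's identity on $\mathcal Z$ gives $\|c\|\lesssim1$. ∎

## Appendix C. Proof of Proposition 2.3

**(i)** This is the classical root-flipping ambiguity [6]. View the columns of $U$ as polynomials, and suppose they share a factor $z-\alpha$ with $|\alpha|\ne0,1$. Replacing this factor by $1-\bar\alpha z$ preserves all magnitudes on the unit circle.

For generic cofactors the new matrix is not equivalent to $X$. If $r=1$, a generic polynomial of degree at least two has such a root, and flipping one root gives neither the polynomial nor its twin. If $2\le r\le n-2$, the new column space differs from that of $X$, because it does not vanish at $\alpha$. It differs from that of $X^\sharp$, because a generic $r$-dimensional space of cofactors is not its own twin.

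**(ii)** Consider the real polynomial map $U\mapsto(v_\omega v_\omega^H)_\omega$ on $\mathbb R^{2rn}$. Its rank is at most $(2r-1)m$, which is at most $2rn-2$ by assumption. At almost every $U$ the rank is locally constant, so the fibre contains a surface through $U$. Every $U'$ in this fibre gives the same $Y$.

Suppose $U'B=U''BD$, with $U''$ of full rank and $D$ diagonal unitary. Then $U'=U''A$ for a matrix $A$ with $AB=BD$. So $Ab_kb_k^HA^H=b_kb_k^H$ for all $k$. By diversity, $AHA^H=H$ for all $H$, and $A$ is a unimodular scalar. Thus the matrices $U'$ for which $U'B$ is equivalent to $UB$ form at most two circles, one for $X$ and one for $X^\sharp$. These cannot cover a surface.

**(iii)** The rank-$r$ matrices form a connected real analytic manifold of dimension $2r(n+q-r)$. By the same constant-rank argument, the fibre of the recorded intensities through almost every point has dimension greater than $q$. An equivalence class is a union of at most two tori of dimension at most $q$. ∎
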